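# Auditing for Subgroup Fairness with Access to the Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a classifier on $\mathbb R^d$ can be audited for statistical parity over halfspace subgroups when the features are Gaussian. For additive error $\epsilon$, Hsu, Huang and Juba gave a $d^{\mathrm{poly}(1/\epsilon)}$-time auditor for homogeneous halfspaces, and a cryptographic lower bound of roughly $2^{1/\epsilon^2}$ for auditors that see only random examples. An auditor who can run the classifier escapes that lower bound, but the best known running time with such access was $\mathrm{poly}(d/\epsilon)+2^{\tilde O(1/\epsilon^6)}$.

We give a faster algorithm and new lower bounds. With queries to the classifier, we audit all halfspace subgroups in time $\mathrm{poly}(d)+2^{\tilde O(1/\epsilon)}$. We also show that hardness needs no cryptography: auditing under Gaussian features is NP-hard, even for homogeneous halfspaces and even given a formula for the classifier. The exponent of $1/\epsilon$ in our running time cannot be reduced below $2/3$ under the Exponential Time Hypothesis, and it is optimal under the conjectured hardness of tensor PCA.

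## 1 INTRODUCTION

A learned decision rule can be even-handed on each protected attribute and still disadvantage people described by several attributes together. Kearns et al. [1] formalized the search for such subgroups as *auditing* and tied it to agnostic learning, which is believed to be intractable for arbitrary data. Hsu, Huang and Juba [2] asked what can be guaranteed for Gaussian data. They found an approximation scheme for homogeneous halfspace subgroups, and a cryptographic barrier to accurate auditing from random examples. In this work we give an auditor that passes this barrier by running the classifier, together with lower bounds that hold however the classifier is accessed.

### 1.1 Background and Motivation

A halfspace subgroup consists of everyone whose weighted sum of attributes exceeds a threshold. Such subgroups reveal disparities that no single attribute shows.

**Example 1.1.** Let $x_1,x_2$ be independent standard normal attributes, and accept an applicant exactly when $x_1x_2>0$. Every subgroup defined by one attribute is accepted at rate $1/2$. The top quarter of the population by $x_1+x_2$ is accepted at rate $3/4$.

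The auditor of Hsu et al. [2] finds a homogeneous halfspace whose unfairness is within $\epsilon$ of the largest in that class, in time $d^{\mathrm{poly}(1/\epsilon)}$. Their lower bound assumes sub-exponential hardness of Learning With Errors (LWE). For all constants $\alpha<1$ and $a>0$, it excludes time $d^{O((\epsilon^2\log d)^{-\alpha})}$ for general halfspaces when $d^{-1/2}\le\epsilon\le\log^{-1/2-a}d$. Huang and Juba [3] extended it to homogeneous halfspaces.

These lower bounds concern an auditor who only observes decisions. An organization checking its own model, or a regulator with access to it, can also choose the inputs. It is then natural to ask whether auditing becomes faster, and whether any hardness remains.

### 1.2 Challenges of Auditing in Time Below $2^{1/\epsilon^2}$

An auditor must exhibit a halfspace, so the relevant learning algorithms are the proper ones. Those of Diakonikolas et al. [4, 5] and Tikhonov and Vasilyan [6] find a subspace of influential directions and search it exhaustively. About $1/\epsilon^2$ orthogonal directions can each carry unfairness $\epsilon$, so this search cannot be expected to take much less than $2^{1/\epsilon^2}$ time.

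Replacing the search by a sum-of-squares relaxation meets two obstacles. First, approximating a halfspace by Hermite polynomials takes degree $1/\epsilon^2$, so the natural objective is too large to write down. Second, the usual rounding of a degree-$r$ relaxation conditions the solution and returns its mean. Its error bound is of order $1/\sqrt r$, which again calls for $r=1/\epsilon^2$.

### 1.3 Our Contribution

Our main result is an auditor for all halfspace subgroups that queries the classifier and runs in time $\mathrm{poly}(d)+2^{\tilde O(1/\epsilon)}$ (Theorem 5.1). It is also a proper agnostic learner with queries. Table 1 compares it with earlier algorithms.

*Table 1: finding a halfspace within $\epsilon$ of the best under Gaussian features.*

| Work | Halfspaces | Access | Time |
|---|---|---|---|
| Hsu et al. [2] | homogeneous | examples | $d^{\mathrm{poly}(1/\epsilon)}$ |
| Tikhonov and Vasilyan [6] | all | examples | $d^{O(1/\epsilon^2)}+2^{\tilde O(1/\epsilon^{2.5})}$ |
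| Diakonikolas et al. [5] | all | queries | $\mathrm{poly}(d/\epsilon)+2^{\tilde O(1/\epsilon^{6})}$ |
| Theorem 5.1 | all | queries | $\mathrm{poly}(d)+2^{\tilde O(1/\epsilon)}$ |

To overcome the first obstacle, we locate the large Fourier coefficients of the classifier. Near each of them, the objective is close to a polynomial of degree $O(\log(1/\epsilon))$. To overcome the second, we reweight a solution of the relaxation until quadratic forms concentrate, and round it to a Gaussian with the same mean and covariance. The error is then $\tilde O(1/r)$.

Our second contribution bases the hardness of additive auditing on $\mathrm P\ne\mathrm{NP}$ in place of LWE, for explicit deterministic classifiers (Theorem 4.1). For every $a>0$, we also exclude time $\mathrm{poly}(d)\,2^{\epsilon^{-2/3+a}}$ under the Exponential Time Hypothesis (ETH), and time $\mathrm{poly}(d)\,2^{\epsilon^{-1+a}}$ under the conjectured hardness of tensor PCA.

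**Remark 1.2.** Our running time lies below the lower bound of [2] throughout the range above, so under their assumption queries are necessary to achieve it. In particular, it is polynomial for $\epsilon=\log^{-1+a}d$. Under the tensor PCA assumption, no auditor runs in polynomial time for $\epsilon=\log^{-1-a}d$.

**Remark 1.3.** Our lower bounds are additive and do not subsume the multiplicative bound that [2] proves for random examples. Our algorithm makes a number of queries quasi-polynomial in $1/\epsilon$, whereas that of [5] makes polynomially many.

Section 2 collects definitions and standard tools. Section 3 reduces auditing to low-degree polynomial programs, Section 4 proves the lower bounds, and Section 5 completes the algorithm. Section 6 lists open problems.

### 1.4 Related Work

The closest work is that of Diakonikolas et al. [5]. We use their dimension reduction. They also derive a super-polynomial lower bound for proper learning with queries from the Small-Set Expansion Hypothesis, by encoding polynomial optimization in Hermite polynomials. Our lower bounds use the same kind of encoding. Computing tensor norms is known to be NP-hard (Hillar and Lim [7]), but we need a large gap relative to the Frobenius norm. The LWE bounds of [2, 3] build on Diakonikolas, Kane and Ren [8]. Yan and Zhang [9] study auditing with queries when the protected groups are fixed in advance.

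Maximizing a tensor up to $\epsilon$ times its Frobenius norm was studied by de la Vega et al. [10], and a quantum version by Bakshi et al. [11]. Our search for large Fourier coefficients is a Gaussian analogue of the algorithm of Goldreich and Levin [12]. It uses random contractions in the manner of Barak, Kelner and Steurer [13].

Our rounding builds on the reweighting method of [13] and of Barak, Kothari and Steurer [14]. The idea of choosing the weight by maximization, and then using its optimality conditions, is from Jeronimo, Wu and Xu [15]. We maximize over quadratic weights with a Schatten-norm penalty. Bobkov, Chistyakov and Götze [16] showed that concentration of quadratic forms improves the rate of normal approximation for typical weighted sums from $n^{-1/2}$ to about $n^{-1}$. Lemma 3.4 adapts their idea to pseudo-expectations.

## 2 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm. For a symmetric tensor $T$ of order $j$, let $T(w)=\langle T,w^{\otimes j}\rangle$ and $\|T\|=\max_{|w|=1}|T(w)|$.

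Throughout, $x,x'$ are independent standard Gaussian vectors, and $Z$ is an independent standard Gaussian scalar with density $\varphi$. The norm $\|\cdot\|_2$ is the Gaussian $L^2$ norm, taken with the Frobenius norm for matrix-valued functions.

We assume that $d\ge2$ and that $\epsilon$ is below a small absolute constant. We put $L=\ln(1/\epsilon)$, and $\tilde O$ hides powers of $L$. In upper bounds, an arithmetic operation, a Gaussian sample and a query each have unit cost.

We use the Gaussian Poincaré, concentration and hypercontractive inequalities, and the following facts about Hermite expansions (see, e.g., [17]).

**Fact 2.1 (Hermite Polynomials).** Let $H_l$ be the orthonormal Hermite polynomials.

(a) We have $e^{i\lambda t}=e^{-\lambda^2/2}\sum_l(i\lambda)^lH_l(t)/\sqrt{l!}$. If $\varrho^2+\sigma^2=1$, then
$$H_l(\varrho t+\sigma t')=\sum_j\tbinom lj^{1/2}\varrho^{l-j}\sigma^jH_{l-j}(t)H_j(t').$$

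(b) There is a symmetric tensor $\mathbf H_j(x)$ with $\langle\mathbf H_j(x),w^{\otimes j}\rangle=H_j(\langle w,x\rangle)$ for unit $w$. On symmetric tensors, $T\mapsto\langle T,\mathbf H_j\rangle$ is an isometry into $L^2$.

(c) If $\chi$ is smooth and its derivatives grow at most polynomially, then
$$\|\chi\|_2\le|\mathbb E\chi|+|\mathbb E\nabla\chi|+\|\nabla^2\chi\|_2.$$

For (c), the first two terms are the norms of the Hermite components $\chi_0,\chi_1$, and $\|\nabla^2\chi\|_2^2=\sum_jj(j-1)\|\chi_j\|_2^2$.

A *halfspace* is a function $h(x)=\mathrm{sgn}(\langle w,x\rangle-t)$, possibly constant. It is *homogeneous* if $t=0$.

**Definition 2.2 (Statistical Parity Subgroup Fairness [1]).** The unfairness of a classifier $c:\mathbb R^d\to\{\pm1\}$ on $h$ is
$$\mathrm{unf}(c,h)=\Pr\{h=1\}\,\big|\Pr\{c=1\}-\Pr\{c=1\mid h=1\}\big|=\tfrac14|\mathrm{Cov}(c(x),h(x))|.$$
Let $\mathrm{unf}(c)$ be its supremum over all halfspaces.

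**Definition 2.3 (Auditing).** A *constructive $\epsilon$-auditor* outputs a halfspace $h$ with $\mathrm{unf}(c,h)\ge\mathrm{unf}(c)-\epsilon$. A *non-constructive $\epsilon$-auditor* is given $\gamma$ and distinguishes $\mathrm{unf}(c)\ge\gamma$ from $\mathrm{unf}(c)\le\gamma-\epsilon$. Both must succeed with probability at least $2/3$.

These are the additive forms of the two tasks in [2]. A constructive $\epsilon/3$-auditor gives a non-constructive $\epsilon$-auditor, since the unfairness of its output can be estimated by sampling.

**Definition 2.4 (Pseudo-expectation).** A pseudo-expectation of degree $2D$ on the unit sphere of $\mathbb R^n$ is a linear functional $\tilde{\mathbb E}$ on real polynomials in $z$ of degree at most $2D$ such that, whenever degrees permit,
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}p^2\ge0,\qquad\tilde{\mathbb E}[(|z|^2-1)p]=0.$$
Write $m=\tilde{\mathbb E}z$, $\zeta=z-m$, $\Sigma=\tilde{\mathbb E}\zeta\zeta^\top$ and $\widetilde{\mathrm{Var}}(p)=\tilde{\mathbb E}(p-\tilde{\mathbb E}p)^2$. We call $\tilde{\mathbb E}$ *$\beta$-flat* if
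$$\Sigma\preceq\beta I\qquad\text{and}\qquad\widetilde{\mathrm{Var}}(\zeta^\top A\zeta)\le\beta^2\|A\|_F^2\quad\text{for all symmetric }A.$$

Pseudo-expectations obey the Cauchy–Schwarz inequality and give each monomial a value in $[-1,1]$. Also $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=1-|m|^2$. They form a bounded convex set with the uniform distribution in its relative interior, so the ellipsoid method [18] gives the following.

**Fact 2.5 (Solving the Relaxation).** Let $n\ge2$ and let $\mathcal G$ be a finite set of polynomials. In time polynomial in $n^D$, the size of $\mathcal G$ and $\log(1/\eta)$, one can compute a pseudo-expectation of degree $2D$ with the following property. If some unit vector satisfies $g\ge0$ for all $g\in\mathcal G$, then $\tilde{\mathbb E}[p^2g]\ge-\eta|p|^2$ whenever $g\in\mathcal G$ and $\deg(p^2g)\le2D$. Here $|p|$ is the norm of the coefficient vector.

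Our quantitative lower bounds use one of two assumptions.

**Assumption 2.6 (Randomized ETH [19]).** No randomized algorithm decides 3-SAT on $m$ clauses in time $2^{o(m)}$.

**Assumption 2.7 (Tensor PCA).** Let $Y\in\mathbb R^{n\times n\times n}$ have independent standard Gaussian entries, and let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. For all constants $\lambda>0$ and $\alpha<1$, no algorithm running in time $2^{O(n^\alpha)}$ distinguishes $Y$ from $Y+\lambda\sqrt n\,v^{\otimes3}$ with constant advantage.

This is the model of Montanari and Richard [20]. The assumption agrees with the best known algorithms [21] and with the low-degree lower bound of Kunisky, Wein and Bandeira [22].

## 3 FROM AUDITING TO POLYNOMIAL OPTIMIZATION

For $f:\mathbb R^d\to[-1,1]$, let $\mathrm{cor}(h)=\mathbb E[f(x)h(x)]$, and let $\mathrm{opt}$ be its supremum over halfspaces. An *oracle for $f$* answers each query with an independent random number in $[-1,1]$ whose mean is the value of $f$ at the query.

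For auditing we take $f=(c-\mathbb Ec)/2$. A query $x$ is answered by $(c(x)-c(x'))/2$ with a fresh $x'$. Since halfspaces are closed under negation up to null sets,
$$\mathrm{unf}(c,h)=\tfrac12|\mathrm{cor}(h)|,\qquad\mathrm{unf}(c)=\tfrac12\mathrm{opt}.\tag{1}$$
The same holds for randomized classifiers. It therefore suffices to maximize $\mathrm{cor}$.

A *program* is a finite set $\mathcal G$ of polynomials on $\mathbb R^n$, together with an efficient randomized map $y\mapsto h_y$ from $\mathbb R^n$ to halfspaces of $\mathbb R^d$.

**Theorem 3.1 (Main Reduction).** There are $k=O(L)$, $\beta=\epsilon/L^{O(1)}$, and an algorithm that, given an oracle for $f$, runs in time $\mathrm{poly}(d)\exp(L^{O(1)})$ and outputs $\exp(L^{O(1)})$ programs. Each has $\exp(L^{O(1)})$ polynomials of degree at most $k$ in $n\le\epsilon^{-4}$ variables. With probability at least $0.9$, one of the programs has both of the following properties.

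(i) Some unit vector satisfies $g\ge0$ for all $g\in\mathcal G$.

(ii) Let $\tilde{\mathbb E}$ be any $\beta$-flat pseudo-expectation of degree $2k$ with $\tilde{\mathbb E}g\ge-\epsilon$ for all $g\in\mathcal G$. Then $y\sim\mathcal N(m,\Sigma)$ satisfies $\mathbb E\,\mathrm{cor}(h_y)\ge\mathrm{opt}-O(\epsilon)$.

We prove the theorem at the end of this section, after three lemmas. The first is the dimension reduction of [4, 5], which we prove for completeness.

**Lemma 3.2.** In time $\mathrm{poly}(d/\epsilon)$ one can find, with probability $0.99$, a subspace $V$ with $2\le\dim V\le\epsilon^{-4}$ such that some halfspace with normal in $V$ has correlation at least $\mathrm{opt}-O(\epsilon)$.

*Proof.* Let $\varrho=\sqrt{1-\epsilon^2}$ and $f_1(x)=\mathbb E_{x'}f(\varrho x+\epsilon x')$. A halfspace separates $x$ from $\varrho x+\epsilon x'$ with probability $O(\epsilon)$. Hence $\mathbb E[f_1h]=\mathrm{cor}(h)+O(\epsilon)$ for every halfspace $h$.

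We have $\nabla f_1(x)=(\varrho/\epsilon)\mathbb E_{x'}[f(\varrho x+\epsilon x')x']$. So $M=\mathbb E[\nabla f_1\nabla f_1^\top]$ has trace at most $\epsilon^{-2}$, and a pair of queries gives an unbiased estimate of it. Estimate $M$ within $\epsilon^2$ in operator norm, and let $V$ be spanned by the eigenvectors of the estimate with eigenvalue at least $2\epsilon^2$. Then $\dim V\le\epsilon^{-4}$, and $a^\top Ma\le3\epsilon^2$ for all unit $a\perp V$. Enlarge $V$ to dimension two if necessary.

The normal of any halfspace $h$ lies in $V$, or in $V+\mathbb Ra$ for such an $a$. In the second case, let $\mathbb E_a$ average over the coordinate along $a$. By the Poincaré inequality,
$$\mathbb E[f_1(h-\mathbb E_ah)]=\mathbb E[(f_1-\mathbb E_af_1)h]\le(a^\top Ma)^{1/2}\le\sqrt3\,\epsilon.$$
The claim follows because $\mathbb E_ah$ is an average of halfspaces with normals in $V$. ∎

We identify $V$ with $\mathbb R^n$ and replace $f$ by its average over $V^\perp$. An oracle for the new function fills in the other coordinates at random. Define
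$$F(\xi)=\mathbb E\big[f(x)e^{i\langle\xi,x\rangle}\big],\qquad\xi\in\mathbb R^n.$$
Call $\xi$ *heavy* if $|\xi|\le\epsilon^{-2}$ and $|F(\xi)|\ge\epsilon^2$. Let $\rho=C\sqrt L$ for a sufficiently large constant $C$. The second lemma locates all heavy frequencies.

**Lemma 3.3.** With $\exp(L^{O(1)})$ operations and queries, one can compute a finite set $\mathcal U=-\mathcal U$ that contains $0$ and lies in the ball of radius $2\epsilon^{-2}$. With probability $0.99$, every heavy frequency is within distance $\rho$ of $\mathcal U$.

*Proof.* Put $j=\lceil\log_2(256/\epsilon^4)\rceil$ and $\alpha=1/(16j)$. We describe a step that takes a point $u$ and a radius $\Delta\ge\rho/2$ and outputs a point $u'$. For each fixed heavy $\xi$ with $|\xi-u|\le\Delta$, it will satisfy
$$\Pr\{|\xi-u'|\le(1-\alpha/72)\Delta\}\ge\exp(-L^{O(1)}).\tag{2}$$
With probability $1/2$ the step outputs $u$, which settles the case $|\xi-u|\le\Delta/2$. For the other branch, assume $\mu=|\xi-u|^2\in[\Delta^2/4,\Delta^2]$, and put $w=(\xi-u)/\sqrt\mu$.

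*A matrix that detects $w$.* Let $g(x)=f(x)e^{i\langle u,x\rangle}$ and $g_l=\mathbb E[g(x)H_l(\langle w,x\rangle)]$. By Fact 2.1(a), $F(\xi)=\sum_l\pi_lg_l$, where the numbers $|\pi_l|^2$ form the Poisson distribution with mean $\mu$. Its mass outside $[\mu/2,2\mu]$ is at most $2e^{-\mu/8}\le\epsilon^4/4$. Since $\sum_l|g_l|^2\le1$, Cauchy–Schwarz gives
$$\sum_{\Delta^2/8\le l\le2\Delta^2}|g_l|^2\ge\epsilon^4/4.\tag{3}$$

Put $\sigma=1/\Delta$ and $\varrho=\sqrt{1-\sigma^2}$. Viewing tensors as vectors, define
$$S(x)=\mathbb E_{x'}[g(\varrho x+\sigma x')\mathbf H_j(x')],\qquad A=\mathrm{Re}\,\mathbb E[S(x)S(x)^*].$$
The matrix $A$ is positive semidefinite and supported on symmetric tensors. By Fact 2.1(b), $\operatorname{tr}A\le1$.

By Fact 2.1(a), the coefficient of $H_{l-j}(\langle w,x\rangle)$ in $\langle S(x),w^{\otimes j}\rangle$ is $\binom lj^{1/2}\varrho^{l-j}\sigma^jg_l$. In the range of (3) we have $l\ge j$, $\binom lj\sigma^{2j}\ge(8j)^{-j}$ and $\varrho^{2l}\ge1/16$. Bessel's inequality now gives
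$$\langle w^{\otimes j},Aw^{\otimes j}\rangle\ge\epsilon^4(8j)^{-j}/64\ge4\alpha^j.$$

A pair of queries gives an unbiased estimate of $A$ whose entries have second moments at most one. Average $\exp(L^{O(1)})$ estimates and project onto the positive semidefinite matrices supported on symmetric tensors. With probability at least $1/2$, the result $\hat A$ is within $\alpha^j$ of $A$ in trace norm. In that case
$$\langle w^{\otimes j},\hat Aw^{\otimes j}\rangle\ge3\alpha^j\ge\alpha^j\operatorname{tr}\hat A.\tag{4}$$

*Extracting a direction.* Write $\hat A=\sum_eT_eT_e^\top$ with symmetric tensors $T_e$. Let $T[y_1,\dots,y_t]$ be the concatenation over $e$ of the contractions of $T_e$ with $y_1,\dots,y_t$. Put $\nu=16j/\alpha^2$.

The step draws $t$ uniformly from $\{0,\dots,j-1\}$ and independent $y_1,\dots,y_t\sim\mathcal N(0,I/\nu)$. It forms the $n\times n$ matrix $B$ with $v^\top Bv=|T[y_1,\dots,y_t,v]|^2$. It then picks a random vector $v$ from an orthonormal eigenbasis of $B$, with a random sign, and outputs $u'=u+(\Delta\sqrt\alpha/6)v$.

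For the analysis, let $a_l=|T[w,\dots,w]|^2$ with $l$ copies of $w$. By (4), the maximum of $a_l/\alpha^l$ over $0\le l\le j$ is attained at some positive index. With probability at least $1/j$, $t+1$ is such an index. Then $a_{t+1}>0$ and $a_{t-l}\le\alpha^{-l-1}a_{t+1}$ for $0\le l\le t$.

Suppose first that the $y_l$ were drawn from $\mathcal N(w,I/\nu)$. Expanding multilinearly, and using independence and symmetry,
$$\mathbb E\big|T[y_1,\dots,y_t]-T[w,\dots,w]\big|^2=\sum_{l=1}^t\binom tl\nu^{-l}a_{t-l}\le\frac{a_{t+1}}\alpha\big(e^{\alpha/16}-1\big)\le\frac{a_{t+1}}8.$$
So with probability at least $1/2$, this difference has norm at most $\sqrt{a_{t+1}}/2$. The likelihood ratio between the two laws of $(y_l)$ has second moment $e^{t\nu}$. By Cauchy–Schwarz, the same event has probability at least $e^{-j\nu}/4$ under the law actually used.

On this event, $w^\top Bw\ge a_{t+1}/4$ and $\operatorname{tr}B\le9a_{t+1}/(4\alpha)$. Hence one of the $2n$ signed eigenvectors satisfies $\langle v,w\rangle\ge\sqrt\alpha/3$. For that choice $\langle v,\xi-u\rangle\ge\Delta\sqrt\alpha/6$, so $|\xi-u'|^2\le(1-\alpha/36)\Delta^2$. This proves (2).

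*Building the set.* Start at $u=0$ and $\Delta=\epsilon^{-2}$. Repeat the step, multiplying $\Delta$ by $1-\alpha/72$ each time, until $\Delta<\rho/2$. This takes $O(L^2)$ steps. So a run ends within $\rho/2$ of any fixed heavy frequency with probability at least $\exp(-L^{O(1)})$.

A maximal $1$-separated set of heavy frequencies has at most $(3\epsilon^{-2})^n$ points. Since $n\le\epsilon^{-4}$, a union bound shows that $\exp(L^{O(1)})$ independent runs come within $\rho/2$ of all these points with probability $0.99$. Let $\mathcal U$ consist of the outputs of norm at most $2\epsilon^{-2}$, their negatives, and $0$. ∎

The third lemma says that a flat pseudo-expectation has nearly the characteristic function of a Gaussian. Its error is linear in $\beta$, which is the source of the exponent $1/\epsilon$. Let $e_k(t)=\sum_{j\le k}(it)^j/j!$.

**Lemma 3.4.** Let $n\ge2$, $\Lambda\ge1$, $k\ge22\Lambda^2+1$ and $\Lambda^2\sqrt\beta\le1/2$. If $\tilde{\mathbb E}$ is $\beta$-flat of degree $2k$, then for $0\le\lambda\le\Lambda$,
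$$\Big\|\tilde{\mathbb E}\,e_k(\lambda\langle z,x\rangle)-\mathbb E_{y\sim\mathcal N(m,\Sigma)}e^{i\lambda\langle y,x\rangle}\Big\|_2=O(\delta),\qquad\delta:=\Lambda^4(\beta+2^{-k}).$$

*Proof.* For $j\ge k-1$ we have $\|(\lambda Z)^j/j!\|_2\le(2e\lambda^2/j)^{j/2}\le2^{-j}$. Therefore
$$\|e^{i\lambda Z}-e_l(\lambda Z)\|_2\le2^{-l}\qquad(l\ge k-2).\tag{5}$$
If $p$ is a univariate polynomial of degree at most $k$, then $\mathbb E_x|p(\langle z,x\rangle)|^2$ is a polynomial in $|z|^2$. Hence
$$\mathbb E_x\tilde{\mathbb E}|p(\langle z,x\rangle)|^2=\mathbb E|p(Z)|^2.\tag{6}$$

Abbreviate $e_l=e_l(\lambda\langle z,x\rangle)$ and $\psi=e^{-i\lambda\langle m,x\rangle}$. Put
$$\phi_1=\psi\,\tilde{\mathbb E}e_k,\qquad\phi_0=e^{-\lambda^2x^\top\Sigma x/2},\qquad\chi=\phi_1-\phi_0.$$
The norm to be bounded is $\|\chi\|_2$. We estimate the three terms of Fact 2.1(c), using $\|\Sigma\|_F^2\le\beta\operatorname{tr}\Sigma\le\beta$.

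*The Hessian.* Differentiating in $x$ gives
$$\nabla\phi_1=i\lambda\psi\,\tilde{\mathbb E}[ze_{k-1}-me_k],$$
$$\nabla^2\phi_1=-\lambda^2\psi\,\tilde{\mathbb E}\big[zz^\top e_{k-2}-(zm^\top+mz^\top)e_{k-1}+mm^\top e_k\big].$$
By Cauchy–Schwarz, (5) and (6), replacing $e_{k-1}$ and $e_{k-2}$ by $e_k$ changes each expression by $O(\Lambda^22^{-k})$ in $L^2$. Up to this error,
$$\nabla\phi_1=i\lambda\psi\,\tilde{\mathbb E}[\zeta e_k],\qquad\nabla^2\phi_1+\lambda^2\Sigma\phi_1=-\lambda^2\psi\,\tilde{\mathbb E}[(\zeta\zeta^\top-\Sigma)e_k].\tag{7}$$

Flatness and Cauchy–Schwarz give $\|\tilde{\mathbb E}[(\zeta\zeta^\top-\Sigma)p]\|_F^2\le\beta^2\tilde{\mathbb E}p^2$ for real $p$ of degree at most $k$. Applying this to the real and imaginary parts of $e_k$, and using (5) and (6), we get $\|\nabla^2\phi_1+\lambda^2\Sigma\phi_1\|_2=O(\delta)$.

Also $\nabla^2\phi_0+\lambda^2\Sigma\phi_0=\lambda^4\phi_0\,\Sigma xx^\top\Sigma$, which has norm at most $\sqrt3\,\Lambda^4\|\Sigma\|_F^2=O(\delta)$. Subtracting,
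$$\|\nabla^2\chi\|_2\le\Lambda^2\sqrt\beta\,\|\chi\|_2+O(\delta)\le\tfrac12\|\chi\|_2+O(\delta).\tag{8}$$

*The two means.* Shifting the Gaussian integral gives
$$\mathbb E_x[\psi e_k]=e^{-\lambda^2|m|^2/2}\sum_{j\le k}\mathbb E\big(i\lambda|z|Z+\lambda^2\langle m,z\rangle\big)^j/j!.$$
Modulo $|z|^2-1$, this equals $p(\langle m,z\rangle)$ for a real univariate polynomial $p$ of degree at most $k$. Evaluate at actual unit vectors $z$ and use (5). This shows that, on $J=[-|m|,|m|]$, the polynomial $p$ is within $2^{-k}$ of
$$p_0(t)=\exp\big(-\lambda^2(1+|m|^2-2t)/2\big).$$
On $J$ we have $|p_0'|\le\Lambda^2$ and $|p_0''|\le\Lambda^4$.

The polynomial $|m|^2|z|^2-\langle m,z\rangle^2$ is a sum of squares. By the solution of the truncated moment problem on an interval, the pseudo-moments of $\langle m,z\rangle$ up to degree $2k$ are therefore the moments of a random variable $Y\in J$. Its mean is $|m|^2$, and its variance is $m^\top\Sigma m\le\beta$. Taylor's theorem gives
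$$\mathbb E\phi_1=\mathbb Ep(Y)=p_0(|m|^2)+O(\delta)=e^{-\lambda^2\operatorname{tr}\Sigma/2}+O(\delta).$$
The same estimate holds for $\mathbb E\phi_0$, because $x^\top\Sigma x\ge0$ has mean $\operatorname{tr}\Sigma$ and variance at most $2\beta$. Hence $|\mathbb E\chi|=O(\delta)$.

Finally, $\mathbb E\nabla\phi_0=0$, and
$$\big|\tilde{\mathbb E}[\zeta\,p(\langle m,z\rangle)]\big|\le\sqrt{\beta\operatorname{Var}p(Y)}\le\sqrt\beta\,(\Lambda^2\sqrt\beta+2^{-k}).$$
So (7) gives $|\mathbb E\nabla\chi|=O(\delta)$. Fact 2.1(c) and (8) now yield $\|\chi\|_2\le\frac12\|\chi\|_2+O(\delta)$. ∎

We can now prove the reduction.

*Proof of Theorem 3.1.* Apply Lemmas 3.2 and 3.3, and assume that both succeed. Put $\Lambda=24\rho$ and $k=\lceil22\Lambda^2\rceil+1$, so that $2^{-k}\le\epsilon^2$. Put $\beta=\epsilon/L^{C'}$ for a sufficiently large constant $C'$.

There is one program for each triple $(u,b,\theta)$. Here $u\in\mathcal U$, and we set
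$$R=|u|+8\rho,\qquad s=\sqrt{\epsilon+\epsilon^2R^2},\qquad\xi(z)=u+8\rho z.$$
The number $b$ ranges over the multiples of $\epsilon R$ in $[-LR,LR]$, and $\theta$ over the multiples of $\epsilon$ in $[-2,2]$. Note that $1\le R\le3\epsilon^{-2}$.

*Restricting the frequencies.* For $\sigma\ge\epsilon R$, the Fourier formula for the smoothed sign function gives
$$P_\sigma(\xi):=\mathbb E\big[f(x)\,\mathrm{sgn}(\langle\xi,x\rangle-b+\sigma Z)\big]=\frac2\pi\int_0^\infty e^{-\sigma^2\omega^2/2}\,\mathrm{Im}\big(e^{-i\omega b}F(\omega\xi)\big)\frac{d\omega}\omega.$$
Let $W_\sigma(\xi)$ be the same expression with the integral restricted to $[\epsilon^4,3]$. Always $|W_\sigma|=O(L)$.

Call $\xi$ *$\sigma$-clear* if $|\xi|\le2R$ and $\mathrm{dist}(\omega\xi,\mathcal U)>\rho$ for all $\omega\in[3,L/\sigma]$. We claim that
$$|P_\sigma(\xi)-W_\sigma(\xi)|=O(\epsilon)\quad\text{if $\xi$ is $\sigma$-clear.}\tag{9}$$
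The omitted part of the integral is covered by three ranges.

- For $\omega\le\epsilon^4$, the integrand is at most $|\xi|+|b|\le(L+2)R$ in absolute value. This contributes $O(L\epsilon^2)$.
- For $3\le\omega\le L/\sigma$, we have $|\omega\xi|\le2L/\epsilon\le\epsilon^{-2}$, and $\omega\xi$ is not heavy. So $|F(\omega\xi)|<\epsilon^2$, and this contributes $O(L\epsilon^2)$.
- The range $\omega\ge L/\sigma$ contributes $O(e^{-L^2/2})$.

*The programs.* Define the polynomial
$$G(z)=\frac2\pi\int_{\epsilon^4}^3e^{-s^2\omega^2/2}\,\mathrm{Im}\,\mathbb E\Big[f(x)e^{i\omega(\langle u,x\rangle-b)}e_k\big(8\rho\omega\langle z,x\rangle\big)\Big]\frac{d\omega}\omega.$$
By (5), $G(z)=W_s(\xi(z))+O(\epsilon)$ for unit $z$. Sampling $\omega$ and $x$ gives an unbiased estimate of each of its $n^{O(k)}$ coefficients, with second moment $\exp(L^{O(1)})$. So with $\exp(L^{O(1)})$ queries we obtain $\hat G$ whose coefficient errors sum to at most $\epsilon$ in absolute value. This holds for all $(u,b)$ simultaneously with probability $0.99$.

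The set $\mathcal G$ consists of $\hat G(z)-\theta$ and the quadratics
$$|\omega\xi(z)-u'|^2-16\rho^2,\qquad u'\in\mathcal U,\quad\omega\in(3+R^{-1}\mathbb Z)\cap[3,L/s].\tag{10}$$
There are at most $|\mathcal U|(L/\epsilon+1)$ quadratics. The randomized map draws $Z$ once and returns
$$h_y(x)=\mathrm{sgn}(\langle\xi(y),x\rangle-b+sZ).$$

*Property (i).* Choose $h^*(x)=\mathrm{sgn}(\langle w,x\rangle-t)$ with $|w|=1$, $|t|\le L$ and $\mathrm{cor}(h^*)\ge\mathrm{opt}-\epsilon$. Let $u$ be a longest point of $\mathcal U$ within distance $4\rho$ of the line $\mathbb Rw$. It exists because $0\in\mathcal U$, and by symmetry we may take $\langle u,w\rangle\ge0$. Put
$$R^*=\langle u,w\rangle+\sqrt{64\rho^2-\mathrm{dist}(u,\mathbb Rw)^2},\qquad\xi^*=R^*w.$$
Then $\xi^*=\xi(z^*)$ for a unit vector $z^*$. Also $R^*\ge\langle u,w\rangle+4\rho\ge\max(|u|,4\rho)$, so $R/3\le R^*\le R$.

Suppose that $|\omega\xi^*-u'|\le4\rho$ for some $\omega\ge3$ and $u'\in\mathcal U$. Then $u'$ is within $4\rho$ of the line, and $|u'|\ge3R^*-4\rho>|u|$. This contradicts the choice of $u$. Hence the quadratics (10) are positive at $z^*$, and $\xi^*$ is $\sigma$-clear for every $\sigma\ge\epsilon R$.

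Choose $b$ within $\epsilon R$ of $R^*t$. The random threshold $(b-\epsilon RZ)/R^*$ has expected distance $O(\epsilon)$ from $t$, so $P_{\epsilon R}(\xi^*)=\mathrm{cor}(h^*)+O(\epsilon)$. Since $s^2-(\epsilon R)^2=\epsilon$, we also have $|W_s-W_{\epsilon R}|\le\int_0^3\epsilon\omega\,d\omega=O(\epsilon)$. Together with (9), these give $\hat G(z^*)=\mathrm{opt}+O(\epsilon)$.

Let $\theta$ be the largest multiple of $\epsilon$ not exceeding $\hat G(z^*)$. This program satisfies (i), and $\theta\ge\mathrm{opt}-O(\epsilon)$.

*Property (ii).* Let $\tilde{\mathbb E}$ and $y$ be as in the statement. Apply Lemma 3.4 with $\lambda=8\rho\omega$, use $|f|\le1$, and integrate over $\omega$. This gives
$$\big|\t{}\mathbb E\,W_s(\xi(y))-\tilde{\mathbb E}G\big|=O\big(L\Lambda^4(\beta+2^{-k})\big)=O(\epsilon).$$
Moreover, $\tilde{\mathbb E}G\ge\tilde{\mathbb E}\hat G-\epsilon\ge\theta-2\epsilon$.

It remains to show that $\xi(y)$ is usually $s$-clear. For a pair $(\omega,u')$ in (10), let $X=|\omega\xi(y)-u'|$. The first two moments of $y$ match those of $\tilde{\mathbb E}$, so $\mathbb EX^2\ge16\rho^2-\epsilon$. As a function of a standard Gaussian vector, $X$ has Lipschitz constant at most
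$$8\rho\omega\sqrt\beta\le8\rho L\sqrt{\beta/\epsilon}\le\rho.$$
Thus $\operatorname{Var}X\le\rho^2$ and $\mathbb EX\ge3\rho$. Gaussian concentration gives
$$\Pr\{X<2\rho\}\le\exp(-L^{C'-2}/128).$$
Likewise $\Pr\{|y|>2\}\le e^{-1/(2\beta)}$.

The size of $\mathcal U$ does not depend on $C'$. So for large $C'$, none of these events occurs, except with probability $\epsilon^2$. In that case $|\xi(y)|\le2R$. Rounding any $\omega\in[3,L/s]$ down to the grid then moves $\omega\xi(y)$ by at most $2<\rho$, so $\xi(y)$ is $s$-clear. By (9),
$$\mathbb E\,\mathrm{cor}(h_y)=\mathbb E\,P_s(\xi(y))\ge\mathbb E\,W_s(\xi(y))-O(\epsilon)-O(L\epsilon^2)\ge\mathrm{opt}-O(\epsilon).\qquad∎$$

## 4 THE HARDNESS OF AUDITING AN EXPLICIT CLASSIFIER

The classifiers in this section have the form
$$c(x,x_0)=\mathrm{sgn}\big(p(x)+1-2\,\mathrm{frac}(Nx_0)\big),\tag{11}$$
where $x_0$ is one more Gaussian attribute, $N$ is an integer, and $p$ is a rational polynomial of degree at most five. The auditor receives $p$ and $N$. From these it can simulate examples and queries, so the bounds below apply to every kind of access.

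**Theorem 4.1.** For some $\epsilon=\Omega(d^{-3/2}/\log^3d)$, it is NP-hard, given $\gamma$ and a classifier $c$ on $\mathbb R^d$ of the form (11), to distinguish the following cases.

(i) Some homogeneous halfspace $h$ has $\mathrm{unf}(c,h)\ge\gamma$.

(ii) Every halfspace $h$ has $\mathrm{unf}(c,h)\le\gamma-\epsilon$.

The reduction maps a 3-CNF formula with $m$ clauses to dimension $d=m\log^{O(1)}m$.

We reduce from the following consequence of Dinur's quasi-linear PCP theorem and the linear-size reductions of Papadimitriou and Yannakakis.

**Proposition 4.2 ([23, 24]).** There are constants $a,\eta>0$ and a polynomial-time reduction that maps a 3-CNF formula with $m$ clauses to a number $v\in[0,a]$ and a graph of maximum degree at most $a$ on $n=m\log^{O(1)}m$ vertices. The maximum cut has at least $vn$ edges if the formula is satisfiable, and at most $(v-\eta)n$ edges otherwise.

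The next lemma turns the norm of a tensor into the unfairness of a classifier.

**Lemma 4.3.** Let $T$ be a rational symmetric tensor on $\mathbb R^n$ of order $j\in\{3,5\}$ with $\|T\|_F\le1$. In polynomial time one can construct $c$ of the form (11) on $\mathbb R^{n+1}$ such that
$$\mathrm{unf}(c)=\frac{|\varphi^{(j-1)}(0)|}{2K}\,\|T\|+O(n^{-4}),$$
where $K=\Theta(\log^3n)$ depends only on $n$. The same formula holds for the supremum over homogeneous halfspaces.

*Proof.* Take $q=\lceil4\log_2n\rceil$, $K=22q^3$, $N=n^4$ and $p=\sqrt{j!}\,\langle T,\mathbf H_j\rangle/K$. Let $\bar p$ be $p$ clipped to $[-1,1]$. Hypercontractivity gives $(\mathbb E|p|^q)^{1/q}\le11q^{5/2}/K\le1/2$. Hence $\mathbb E|p-\bar p|\le\mathbb E|p|^q\le n^{-4}$.

Fix $x$. As a function of $x_0$, the difference $c(x,x_0)-\bar p(x)$ has period $1/N$ and mean zero over a period. It therefore has an antiderivative bounded by $2/N$. Integrating by parts, its integral against $\varphi$ over any interval is $O(1/N)$.

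A halfspace changes sign at most once as $x_0$ varies. So $\mathbb E[(c-p)h]=O(n^{-4})$ for every halfspace $h$, including the constants. Since $\mathbb Ep=0$,
$$\mathrm{unf}(c,h)=\tfrac14|\mathbb E[ph]|+O(n^{-4}).$$

Averaging over $x_0$ shows that, to maximize $|\mathbb E[ph]|$, it suffices to consider $h=\mathrm{sgn}(\langle w,x\rangle-t)$ with $|w|=1$. For such $h$,
$$\mathbb E[ph]=\frac{2T(w)}K\int_t^\infty\sqrt{j!}\,H_j\,\varphi=\frac{2T(w)}K\,\varphi^{(j-1)}(t).$$
As $j-1$ is even, $\varphi^{(j-1)}$ is, up to sign, the Fourier transform of a nonnegative function. Its absolute value is therefore largest at $t=0$. ∎

*Proof of Theorem 4.1.* Take the graph of Proposition 4.2, with $n$ large. Let $A$ be one quarter of its Laplacian, so that $\|A\|\le a$. The maximum cut has $v^*n$ edges, where $v^*$ is the maximum of $y^\top Ay$ over $y\in\{\pm n^{-1/2}\}^n$.

Put $\lambda=\lceil2a^2/\eta\rceil$. For unit $y$, define
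$$g(y)=y^\top Ay-\lambda n\sum_iy_i^4,\qquad\delta(y)^2=n\sum_iy_i^4-1=\frac1n\sum_i(ny_i^2-1)^2.$$
Since $(|t|-1)^2\le(t^2-1)^2$, the vector $y$ is within distance $\delta(y)$ of $\{\pm n^{-1/2}\}^n$. Hence
$$g(y)+\lambda\le v^*+2a\delta(y)-\lambda\delta(y)^2\le v^*+\eta/2.$$
So $g^*=\max g$ lies in $[v^*-\lambda,\ v^*-\lambda+\eta/2]$. Thus $g^*\ge v-\lambda$ in the satisfiable case, and $g^*\le v-\lambda-\eta/2$ otherwise.

We next pass to a form of odd degree with small Frobenius norm. On $\mathbb R^{n+1}$, let
$$T(z_0,z)=20\lambda n\,z_0^3|z|^2+z_0\Big(|z|^2z^\top Az-\lambda n\sum_iz_i^4\Big).$$
The three terms have tensors of Frobenius norm $O(n^{3/2})$, $O(n)$ and $O(n^{3/2})$. Symmetrization does not increase this norm, so $\|T\|_F=O(n^{3/2})$.

At the unit vector $(t,\sqrt{1-t^2}\,y)$, the value of $T$ is
$$20\lambda n\,t^3(1-t^2)+t(1-t^2)^2g(y).$$
For $t\le0$, this is at most $\lambda n+a$. At $t=\sqrt{3/5}$ and the best $y$, it exceeds $3\lambda n$. Since $T$ is odd, $\|T\|=\max T=\Gamma(g^*)$, where
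$$\Gamma(s)=\max_{0\le t\le1}\big[20\lambda n\,t^3(1-t^2)+s\,t(1-t^2)^2\big].$$

The function $\Gamma$ is nondecreasing. For bounded $s$ and large $n$, every maximizer is close to $\sqrt{3/5}$, where $t(1-t^2)^2>0.12$. Therefore
$$\Gamma(v-\lambda)\ge\Gamma(v-\lambda-\eta/2)+\eta/20.$$

Divide $T$ by an integer of order $n^{3/2}$ that exceeds $\|T\|_F$, and apply Lemma 4.3. The resulting classifier has dimension $d=n+2$. Its unfairness in the two cases differs by $\Omega(n^{-3/2}/\log^3n)$. A suitable $\gamma$ is found in polynomial time by approximating the univariate maximum $\Gamma(v-\lambda)$. ∎

Adding attributes that the classifier ignores preserves both cases of Theorem 4.1, because averaging a halfspace over them gives a mixture of halfspaces. We use this padding in the next two corollaries. Both also hold when only homogeneous halfspaces are audited.

**Corollary 4.4 (worst-case form).** Under Assumption 2.6, for every $a>0$, no non-constructive $\epsilon$-auditor runs in time $\mathrm{poly}(d)\,2^{\epsilon^{-2/3+a}}$. None runs in polynomial time for $\epsilon=\log^{-3/2-a}d$.

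*Proof.* The instances of Theorem 4.1 have $1/\epsilon=m^{3/2}\log^{O(1)}m$. An auditor of the first kind would decide 3-SAT in time $2^{o(m)}$. For the second claim, choose $\alpha<1$ with $\alpha(3/2+a)>3/2$, and pad to dimension $\lceil2^{m^\alpha}\rceil$. ∎

**Corollary 4.5 (average-case form).** Under Assumption 2.7, for every $a>0$, no non-constructive $\epsilon$-auditor runs in time $\mathrm{poly}(d)\,2^{\epsilon^{-1+a}}$. None runs in polynomial time for $\epsilon=\log^{-1-a}d$.

*Proof.* A standard net argument shows that the symmetrization of $Y$ has norm at most $C\sqrt n$ with probability $1-o(1)$, for an absolute constant $C$. Take $\lambda=3C$. On the same event, the symmetrization of the spiked tensor has norm at least $2C\sqrt n$. In both cases, the Frobenius norm is at most $2n^{3/2}$ with probability $1-o(1)$.

Symmetrize the input, divide by $\lceil3n^{3/2}\rceil$, round the entries to multiples of $n^{-6}$, and apply Lemma 4.3. The two cases differ in unfairness by $\Omega(1/(n\log^3n))$. An auditor of the first kind would distinguish them in time $2^{O(n^\alpha)}$ for some $\alpha<1$. For the second claim, pad to dimension $\lceil2^{n^\alpha}\rceil$ with $1/(1+a)<\alpha<1$. ∎

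## 5 AUDITING VIA SUM-OF-SQUARES UNDER GAUSSIAN DISTRIBUTION

By Theorem 3.1, it remains to find a flat pseudo-expectation that satisfies a given program. Algorithm 1 does so by solving a relaxation of degree $\tilde O(1/\epsilon)$ and reweighting the solution.

> **Algorithm 1: Fairness Auditing with Queries**
>
> **Input:** $\epsilon$ and query access to $c$. **Result:** a halfspace.
>
> 1. Apply Theorem 3.1 to $f=(c-\mathbb Ec)/2$, obtaining $n,k,\beta$ and the programs. Let $r$ be as in Lemma 5.2.
> 2. For each program:
>    - compute a pseudo-expectation of degree $4r+2k$ by Fact 2.5, with $\eta=\epsilon n^{-Cr}$ for a large constant $C$;
>    - reweight it by Lemma 5.2, and let $m,\Sigma$ be the new mean and covariance;
>    - draw $y\sim\mathcal N(m,\Sigma)$ and record $h_y$.
> 3. Estimate the correlation of every recorded halfspace within $\epsilon$, and return the best.

**Theorem 5.1 (Auditing All Halfspaces).** There is a constructive $\epsilon$-auditor for all halfspace subgroups under $\mathcal N(0,I_d)$ that makes $\mathrm{poly}(d)+2^{\log^{O(1)}(1/\epsilon)}$ queries to the classifier and runs in time
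$$\mathrm{poly}(d)+2^{\tilde O(1/\epsilon)}.$$

The proof needs one more lemma, which shows that flatness costs degree only about $1/\beta$.

**Lemma 5.2 (Flattening).** For $n\ge2$ and $0<\beta<1$, there is $r=O(\beta^{-1}\log(n/\beta))$ with the following property. Given a pseudo-expectation $\tilde{\mathbb E}_0$ of degree at least $4r$, one can find in time $n^{O(r)}$ a quadratic $q$ such that
$$\tilde{\mathbb E}[\,\cdot\,]=\tilde{\mathbb E}_0[q^{2r-2}\,\cdot\,]\big/\tilde{\mathbb E}_0q^{2r-2}$$
is $\beta$-flat. The coefficients of $q$ are $O(1)$, and $\tilde{\mathbb E}_0q^{2r-2}\ge1$.

*Proof.* Let $v=(1,z)/\sqrt2$, and write $p_B=v^\top Bv$ for symmetric $(n+1)\times(n+1)$ matrices $B$. We work modulo $|z|^2-1$, so $p_I=1$.

Put $\tau=\beta/(n+1)$, and let $\ell\ge4$ be the least even integer with $2^{2-\ell}\le\tau$. Take $r=\lceil C\ell/\beta\rceil$ for a large constant $C$. For symmetric $Q$ with $\|Q\|\le2$, put $q=3+p_Q$ and
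$$\Psi(Q)=\frac1{2r}\ln\tilde{\mathbb E}_0q^{2r}-\frac1\ell\operatorname{tr}Q^\ell.$$
Both $q-1$ and $5-q$ are sums of squares. We may therefore use $1\le q\le5$ inside pseudo-expectations, also after multiplying by sums of squares.

*Choosing $Q$.* We find $Q$ such that, for all symmetric $B$,
$$\|\nabla\Psi(Q)\|_F\le\tau,\qquad\nabla^2\Psi(Q)[B,B]\le\tau\|B\|_F^2.\tag{12}$$
Start at $Q=0$, where $\Psi=\ln3$. Throughout the domain, $\Psi(Q)\le\ln5-\|Q\|^\ell/\ell$. So $\Psi(Q)\ge\ln3$ implies $\|Q\|\le\ell^{1/\ell}<3/2$.

If $\|B\|_F=1$, then $1\pm p_B$ are sums of squares. This gives $|\tilde{\mathbb E}_0[q^{2r-j}p_B^j]|\le\tilde{\mathbb E}_0q^{2r}$ for $j\le3$. Hence the first three directional derivatives of $\Psi$ are bounded by $\mathrm{poly}(r,2^\ell)=\mathrm{poly}(n/\beta)$.

If (12) fails, take a step of inverse-polynomial length along the gradient, or along a top eigenvector of the Hessian with the appropriate sign. The step stays in the domain and raises $\Psi$ by $1/\mathrm{poly}(n/\beta)$. So (12) holds after $\mathrm{poly}(n/\beta)$ steps, each taking time $n^{O(r)}$.

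*The first-order condition.* Let $\tilde{\mathbb E}$ be the reweighting defined by this $Q$. Put
$$\kappa=\tilde{\mathbb E}q^2\in[1,25],\qquad M=\tilde{\mathbb E}vv^\top,\qquad K=\tilde{\mathbb E}[q\,vv^\top]/\kappa.$$
Then $0\preceq K\preceq5M$ and $1/5\le\operatorname{tr}K\le1$.

The gradient of $\Psi$ is $K-Q^{\ell-1}$. So (12) gives $-\tau I\preceq Q^{\ell-1}\preceq5M+\tau I$, and hence $|Q|^{\ell-1}\preceq5M+3\tau I$. Every real $t$ satisfies $t^{\ell-2}\le2|t|^{\ell-1}+2^{2-\ell}$. Therefore
$$Q^{\ell-2}\preceq10M+7\tau I.\tag{13}$$

*The second-order condition.* Define
$$\lambda_B=\tilde{\mathbb E}[q\,p_B]/\kappa=\operatorname{tr}(KB),\qquad\mathcal E(B)=\operatorname{tr}(MB^2)+\tau\|B\|_F^2.$$
Cauchy–Schwarz gives $\lambda_B^2\le\operatorname{tr}K\cdot\operatorname{tr}(KB^2)\le5\mathcal E(B)$. Direct differentiation gives
$$\nabla^2\Psi(Q)[B,B]=\frac{2r-1}\kappa\,\tilde{\mathbb E}(p_B-\lambda_Bq)^2-\lambda_B^2-\sum_{j=0}^{\ell-2}\operatorname{tr}(Q^jBQ^{\ell-2-j}B).$$
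In an eigenbasis of $Q$, the weighted AM–GM inequality bounds the last sum by $(\ell-1)\operatorname{tr}(Q^{\ell-2}B^2)$. So (12) and (13) imply
$$\tilde{\mathbb E}(p_B-\lambda_Bq)^2\le O(\ell/r)\,\mathcal E(B).$$

For $B=I$ we have $p_I=1$, $\lambda_I\ge1/5$ and $\mathcal E(I)\le2$. Thus $\widetilde{\mathrm{Var}}(q)=O(\ell/r)$. For large $C$, it follows that every $B$ satisfies
$$\widetilde{\mathrm{Var}}(p_B)\le2\tilde{\mathbb E}(p_B-\lambda_Bq)^2+2\lambda_B^2\widetilde{\mathrm{Var}}(q)\le\frac\beta{20}\,\mathcal E(B).\tag{14}$$

*Flatness.* For a unit vector $a$, we have $\langle a,z\rangle=p_B$ with
$$B=\begin{pmatrix}0&a^\top\\a&0\end{pmatrix}.$$
Here $\mathcal E(B)\le1+2\tau$, so (14) gives $\Sigma\preceq\beta I$.

Next, $\zeta=Jv$ for $J=\sqrt2\,(-m\ \ I)$, and $\|J\|^2\le4$. Thus $\zeta^\top A\zeta=p_B$ with $B=J^\top AJ$. For this matrix,
$$\operatorname{tr}(MB^2)=\tilde{\mathbb E}|J^\top A\zeta|^2\le4\operatorname{tr}(A\Sigma A)\le4\beta\|A\|_F^2,\qquad\tau\|B\|_F^2\le16\beta\|A\|_F^2.$$
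A second use of (14) gives $\widetilde{\mathrm{Var}}(\zeta^\top A\zeta)\le\beta^2\|A\|_F^2$. ∎

*Proof of Theorem 5.1.* Consider the program supplied by Theorem 3.1. By property (i), the guarantee of Fact 2.5 applies to it. The weight in Lemma 5.2 is the square of $q^{r-1}$, whose coefficient norm is $n^{O(r)}$, and the normalizing factor is at least one. So the reweighted pseudo-expectation satisfies
$$\tilde{\mathbb E}g\ge-\eta n^{O(r)}\ge-\epsilon\qquad(g\in\mathcal G).$$
It is $\beta$-flat and has degree at least $2k$.

By property (ii), the nonnegative random variable $\mathrm{opt}-\mathrm{cor}(h_y)$ has mean $O(\epsilon)$. By Markov's inequality, it is $O(\epsilon)$ with probability $0.99$. By Hoeffding's inequality, $L^{O(1)}/\epsilon^2$ random queries make all estimates in step 3 accurate with probability $0.99$.

So with probability above $2/3$, the output has correlation at least $\mathrm{opt}-O(\epsilon)$. By (1), rescaling $\epsilon$ by a constant gives a constructive $\epsilon$-auditor.

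Steps 1 and 3 take time $\mathrm{poly}(d)\exp(L^{O(1)})$ and make all the queries. The inequality $ab\le a^2+b^2$ turns this product into a sum of the same form. Since $n\le\epsilon^{-4}$ and $r=L^{O(1)}/\epsilon$, solving and reweighting all the relaxations takes time
$$n^{O(r+k)}\exp(L^{O(1)})=2^{\tilde O(1/\epsilon)}.\qquad∎$$

Repeating the algorithm $O(\log(1/\delta))$ times and selecting the best output by sampling reduces the failure probability to $\delta$. The proof used only an oracle for a bounded function, so it also gives a learning algorithm.

**Corollary 5.3 (Proper Agnostic Learning).** Under Gaussian features and with label queries, one can find in time $\mathrm{poly}(d)+2^{\tilde O(1/\epsilon)}$, with probability $2/3$, a halfspace whose classification error is within $\epsilon$ of the best.

*Proof.* Let $f(x)$ be the conditional mean of the label. A label query is an oracle for $f$, and the error of $h$ is $(1-\mathrm{cor}(h))/2$. Run Algorithm 1 with this $f$. ∎

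## 6 FUTURE WORK

The optimality of our running time rests on an average-case assumption. Under ETH alone, the exponent of $1/\epsilon$ is only known to lie between $2/3$ and $1$. By Lemma 4.3, this gap would close if approximating the norm of a cubic form in $n$ variables within $\|T\|_F/n$ were shown to need time $2^{n^{1-o(1)}}$ under ETH.

On the algorithmic side, it would be useful to keep the running time while making only $\mathrm{poly}(d/\epsilon)$ queries. Lemma 5.2 does not involve the feature distribution, but the reduction of Section 3 relies on Hermite expansions. We do not know whether time $2^{\tilde O(1/\epsilon)}$ is achievable for log-concave features.
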